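\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HH}{\cH\Delta\cH}
\newcommand{\Rstd}{\fR(f\circ\HH)}
\newcommand{\Radv}{\fR(\tilde f\circ\HH)}
\newcommand{\Rabs}{\fR(|\cH|)}

\title{On the Price of Robustness Transfer: Sharp Rademacher Bounds\\
over the Symmetric Difference Hypothesis Space}
\author{Claude}
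\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for adversarially robust domain adaptation depend on the
adversarial Rademacher complexity over the symmetric difference hypothesis space $\HH$.
For linear models, we determine this complexity up to absolute constants, on every
sample and for every choice of weight norm, attack norm and attack budget. This removes
the covering factor $\sqrt{d\log n}$ from the main theorem of Deng et al.\ (2023) and
supplies a matching lower bound. For $\ell_1$-bounded weights under $\ell_\infty$ attack,
the worst-case gap between the adversarial and the standard complexity grows with the
dimension as $\sqrt{\log d}$, where the previous bound was $\sqrt d$. We also show that
the adversarial complexity can be smaller than the standard one, contrary to the lower
bound stated in that theorem, although only by a constant factor. Finally, we give a
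sharp bound for linear regression, and a bound for two-layer ReLU networks that avoids
covering the weights in the input dimension.
\end{abstract}

\section{Introduction}

In domain adaptation, a model is fitted on one distribution and evaluated on another.
The classical theory~\cite{bendavid,mansour} compares the two distributions through the
disagreement of pairs of hypotheses. The cost of estimating this disagreement from data
is the Rademacher complexity of a class indexed by such pairs.

\begin{definition}[Empirical Rademacher complexity]
For a sample $x_1,\dots,x_n\in\R^d$ and a class $\cG$ of real functions, let
\[
\fR(\cG):=\frac1n\,\E\sup_{g\in\cG}\sum_{i=1}^n\sigma_i g(x_i),
\]
where $\sigma_1,\dots,\sigma_n$ are independent uniform signs.
\end{definition}

Deng, Gazagnadou, Hong, Mahdavi and Lyu~\cite{deng} carried this theory over to
adversarially robust risks. For binary classification their analysis concerns the
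following two classes.

\begin{definition}[Standard and adversarial classes over $\HH$~\cite{deng}]
For a class $\cH$ of real-valued hypotheses and a set $\cU\subset\R^d$ of perturbations, let
\begin{align*}
f\circ\HH&:=\{x\mapsto h(x)h'(x):h,h'\in\cH\},\\
\tilde f\circ\HH&:=\Big\{x\mapsto\min_{\delta\in\cU}h(x+\delta)h'(x+\delta):h,h'\in\cH\Big\}.
\end{align*}
\end{definition}

Take linear hypotheses with $\|w\|_p\le W$, perturbations with
$\|\delta\|_\infty\le\epsilon$, and data with $\|x_i\|_{p^*}\le B$, where $1/p+1/p^*=1$.
Theorem~1 of~\cite{deng} gives
\begin{equation}\label{eq:old}
\Radv\le\Rstd+C\sqrt{d\log n}\;\frac{W^2}{\sqrt n}\,
\epsilon d^{1/p^*}\big(\epsilon d^{1/p^*}+B\big).
\end{equation}
It also states that $\Radv\ge\Rstd$ for $1\le p\le2$, with a negative correction for
$p>2$. We know of no later improvement. The lower bound does not involve $\epsilon$,
so the two sides are far apart, and one may ask: \emph{what is the true order of the
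adversarial complexity over $\HH$?}

The case $p=1$ is of particular interest. For a single linear model the adversarial
surcharge is then free of the dimension~\cite{yin}, while \eqref{eq:old} still contains
$\sqrt d$. Deng et al.\ suggest that the interaction of the two models is responsible.
This raises a second question: \emph{does attacking two models at once really cost a
power of the dimension?} We answer both questions.

\begin{itemize}
\item We characterize $\Radv$ for linear models up to absolute constants, on every sample
and for all symmetric convex weight and perturbation sets (Theorem~\ref{thm:main}).
We do the same for regression (Theorem~\ref{thm:reg}).
\item We improve \eqref{eq:old} for every $p$ (Corollary~\ref{cor:lp}). For $p=1$ we find
the exact worst-case order of the gap $\Radv-\Rstd$. Its dependence on the dimension is
$\sqrt{\log d}$ (Proposition~\ref{prop:l1}).
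\item We show that $\Radv\ge\Rstd$ fails for every $1<p<\infty$
(Proposition~\ref{prop:counter}). Theorem~\ref{thm:main} restores it up to an absolute
constant.
\item For two-layer ReLU networks of width $m$ and $p\le2$, we replace the factor
$\sqrt{md}$ in~\cite[Theorem~3]{deng} by $m$, up to logarithms (Theorem~\ref{thm:nn}).
\end{itemize}

\section{Related Work}

\paragraph{Domain Adaptation and Robustness Transfer}
Ben-David et al.~\cite{bendavid} bounded the target risk through the $\HH$ divergence.
Mansour et al.~\cite{mansour} treated general losses using Rademacher complexity, which
Kuroki et al.~\cite{kuroki} estimated for linear classifiers. The closest work to ours
is~\cite{deng}. We take from it the problem, the splitting of $\tilde f$ into $f$ and
a residual, and the closed form of the attack in regression. Yang et al.~\cite{tarot}
later developed robust adaptation bounds based on a robust margin disparity discrepancy.

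\paragraph{Adversarial Rademacher Complexity}
This notion was introduced by Khim and Loh~\cite{khim} and Yin et al.~\cite{yin}. For one
linear model the optimal attack is explicit, and upper and lower bounds are given
in~\cite{yin,awasthi}. Our Theorem~\ref{thm:main} is the counterpart of those results for
pairs of models. When the attack is not explicit, the usual method is to cover the
weights~\cite{awasthi,xiao22} or the perturbations~\cite{mustafa}, at a polynomial cost in
$d$. The bound of Xiao et al.~\cite{xiao24} has a logarithmic covering factor, but it scales
with the Euclidean radius of the perturbed inputs, which is at least $\epsilon\sqrt d$
under $\ell_\infty$ attack. Chu~\cite{chu} bounds the adversarial gap for general losses
by the complexity of an auxiliary class of growth-rate functions.

\paragraph{Composite Classes and Convex Geometry}
Our main tool is Maurer's vector contraction inequality~\cite{maurer}. We use it in the
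spirit of the chain rules of Maurer~\cite{maurerchain} and of Chu and
Raginsky~\cite{churaginsky}, which separate an outer Lipschitz class from an inner class.
The fact that planar convex sets form a small family goes back to the entropy estimates
of Dudley~\cite{dudley} and Bronshtein~\cite{bronshtein}. We express it through the
classical Fourier expansion of the support function~\cite{groemer}. Recovering a planar
vector up to sign from three moduli is the simplest case of real phase
retrieval~\cite{balan}. For networks we approximate zonotopes by sampling, as in Maurey's
empirical method~\cite{pisier} and in~\cite{blm}.

\section{Problem Setup}\label{sec:setup}

The sample $x_1,\dots,x_n\in\R^d$ is arbitrary. The letters $c,C$ denote positive absolute
constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.
Let $X=(x_{ij})\in\R^{n\times d}$ have rows $x_i$. We write $\|X\|_{2,q}$ for the $\ell_q$
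norm of the vector of Euclidean norms of the columns of $X$.

Let $\cW,\cU\subset\R^d$ be nonempty, compact, convex and symmetric about the origin.
We consider
\[
\cH:=\{x\mapsto\ip wx:w\in\cW\},\qquad |\cH|:=\{x\mapsto|\ip wx|:w\in\cW\},
\]
and write $\tilde f_{w,w'}(x):=\min_{\delta\in\cU}\ip w{x+\delta}\ip{w'}{x+\delta}$.

\begin{definition}[Effective budget]
Let $N(w):=\max_{\delta\in\cU}\ip w\delta$, which is a seminorm. The effective budget is
$r:=\max_{w\in\cW}N(w)$.
\end{definition}

Thus $r$ is the largest amount by which the adversary can move one prediction. By the
\emph{$\ell_p$ setting}, $1\le p\le\infty$, we mean the setting of \eqref{eq:old}:
\[
\cW=\{w:\|w\|_p\le W\},\qquad \cU=\{\delta:\|\delta\|_\infty\le\epsilon\},\qquad
\max_i\|x_i\|_{p^*}\le B .
\]
There $r=\epsilon Wd^{1/p^*}$. In this setting we put
\[
\Lambda:=\begin{cases}\sqrt{\min\{p^*,\log(2d)\}},&1\le p\le2,\\
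\min\{n,d\}^{1/2-1/p},&p>2.\end{cases}
\]

\section{Main Results}

\subsection{Binary Classification Setting}

For a loss $\ell(a,b)=\phi(ab)$ with $\phi$ non-increasing and $L_\phi$-Lipschitz, the
adversarial loss of a pair of models is $\phi(\tilde f_{w,w'})$. By contraction, the
complexity of the adversarial loss class is at most $L_\phi\Radv$. As in~\cite{deng}, we
therefore study $\Radv$. Our answer involves the non-adversarial quantity $\Rabs$, which
we evaluate first.

\begin{lemma}[Complexity of the absolute linear class]\label{lem:abs}
In the $\ell_p$ setting,
\[
\frac{W\|X\|_{2,p^*}}{58\,n}\le\Rabs\le\fR(\cH)
\le\sqrt{\min\{p^*,2\log(2d)\}}\;\frac{W\|X\|_{2,p^*}}{n}
\le\frac{\sqrt2\,\Lambda WB}{\sqrt n}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:abs}. The upper bounds are standard. The lower bound
shows that, for each fixed $p>1$, taking absolute values changes the complexity by at
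most a constant factor.

\begin{theorem}[Adversarial complexity for linear classification]\label{thm:main}
Let $\cW$ and $\cU$ be as in Section~\ref{sec:setup}. For every sample,
\begin{equation}\label{eq:upper}
\big|\Radv-\Rstd\big|\le C\Big(r\,\Rabs+\frac{r^2}{\sqrt n}\Big)
\end{equation}
and
\begin{equation}\label{eq:lower}
\Radv\ge\frac1{215}\Big(\Rstd+r\,\Rabs+\frac{r^2}{\sqrt n}\Big).
\end{equation}
In particular, $\Radv\asymp\Rstd+r\,\Rabs+r^2/\sqrt n$.
\end{theorem}

The two bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. Up to
constants, the adversary affects the complexity only through the number $r$. For example,
when $p=2$, Lemma~\ref{lem:abs} gives on every sample
\[
\Radv\asymp\frac{W^2}{n}\Big(\E\Big\|\sum_{i=1}^n\sigma_ix_ix_i^\top\Big\|_{\rm op}
+\epsilon\sqrt d\,\|X\|_F+\epsilon^2d\sqrt n\Big).
\]
Substituting Lemma~\ref{lem:abs} into \eqref{eq:upper} gives a bound in the form of
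\eqref{eq:old}.

\begin{corollary}\label{cor:lp}
In the $\ell_p$ setting,
\[
\big|\Radv-\Rstd\big|\le C\,\frac{W^2}{\sqrt n}\,
\epsilon d^{1/p^*}\big(\epsilon d^{1/p^*}+\Lambda B\big).
\]
\end{corollary}

The factor $\sqrt{d\log n}$ has disappeared from the term quadratic in $\epsilon$. In the
linear term it has become $\Lambda\le\sqrt d$, which is bounded for each fixed
$p\in(1,2]$. For $p=1$ the remaining logarithm is necessary, even in the gap.

\begin{proposition}[Worst-case gap for $\ell_1$-bounded weights]\label{prop:l1}
In the $\ell_1$ setting, for all $d\ge4$, $n\ge2$ and $W,B,\epsilon>0$,
\[
\sup_{\|x_1\|_\infty,\dots,\|x_n\|_\infty\le B}\big[\Radv-\Rstd\big]
\asymp\frac{W^2\epsilon}{\sqrt n}\Big(\epsilon+B\sqrt{\min\{n,\log d\}}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:l1}. Attacking two models does make the gap depend on
the dimension, but only logarithmically. For $p=1$, Massart's lemma also gives
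$\Rstd\le W^2B^2\sqrt{2\log(2d^2)/n}$. So, with $W,B,\epsilon$ fixed, the complexity terms
of the robust adaptation bound~\cite[Lemma~2]{deng} are small once $n\gg\log d$, whereas
\eqref{eq:old} requires $n\gg d\log d$.

We next show that the coefficient of $\Rstd$ in \eqref{eq:lower} cannot be raised to one.

\begin{proposition}[An adversary can lower the complexity]\label{prop:counter}
Consider the $\ell_p$ setting with $1<p<\infty$, $d=2$ and $W=\epsilon=1$. There is
$c_p>0$ such that, for every sufficiently large $n$, some sample of size $n$ satisfies
\[
\Radv\le(1-c_p)\,\Rstd-c_p\Big(r\,\Rabs+\frac{r^2}{\sqrt n}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:counter}. For $1<p\le2$ this contradicts the lower
bound in~\cite[Theorem~1]{deng}. The argument given there restricts to $w=w'$ and, with
$S=\sum_i\sigma_ix_ix_i^\top$, identifies $w^\top Sw$ at a leading unit eigenvector of
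$S^2$ with $\|S\|_{\rm op}$. However, that value changes sign when $\sigma$ is replaced by
$-\sigma$.

\subsection{Linear Regression Setting}

For the squared loss, $\ell\circ\HH$ consists of the functions $x\mapsto\ip{w-w'}x^2$, and
$\tilde\ell\circ\HH$ consists of the functions
$x\mapsto\max_{\delta\in\cU}\ip{w-w'}{x+\delta}^2$, with $w,w'\in\cW$.

\begin{theorem}[Adversarial complexity for linear regression]\label{thm:reg}
Let $\cW$ and $\cU$ be as in Section~\ref{sec:setup}. For every sample,
\[
\fR(\tilde\ell\circ\HH)\le\fR(\ell\circ\HH)+8r\,\Rabs+\frac{2r^2}{\sqrt n}
\le148\,\fR(\tilde\ell\circ\HH).
\]
\end{theorem}

The proof is in Appendix~\ref{app:reg}. For $p\le2$, the terms linear and quadratic in
$\epsilon$ in~\cite[Theorem~2]{deng} carry the factors $d\sqrt{\log n}$ and
$d^{3/2}\sqrt{\log n}$. Here they become $\sqrt{\log(2d)}$ and $1$ for $p=1$, and
$\sqrt d$ and $d$ for $p=2$.

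\subsection{Technical Novelty}

The factor $\sqrt{d\log n}$ in \eqref{eq:old} comes from a net of the weight ball. We use
no such net. A pair $(w,w')$ sees the perturbation set only through the planar convex set
$\{(\ip w\delta,\ip{w'}\delta):\delta\in\cU\}$. Whatever $d$ is, the Fourier coefficients
of its support function decay quadratically, and this is fast enough for vector
contraction. The inner quadratic program never has to be solved.

For the lower bound we take $w'=-w$ and restrict $w$ to one level set of $N$. On that
set, each of the three terms in \eqref{eq:lower} arises from a Lipschitz function of the
adversarial loss. Convexity of $\cW$ then transfers the estimates to the whole class.

\section{Extension to Neural Networks with ReLU Activation}

Passing to the image of $\cU$ also helps for the class
\[
\cH_m:=\Big\{x\mapsto\sum_{l=1}^ma_l\max\{0,\ip{w_l}x\}:\ \|a\|_1\le A,\ \|w_l\|_p\le W\Big\}.
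\]

\begin{theorem}[Adversarial complexity for two-layer networks]\label{thm:nn}
With perturbations and data as in the $\ell_p$ setting,
\[
\fR(\tilde f\circ\cH_m\Delta\cH_m)\le C\,\frac{A^2W^2m}{\sqrt n}
\big(B+\epsilon d^{1/p^*}\big)\big(\Lambda B+\epsilon d^{1/p^*}\log^{3/2}(2n)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:nn}. In terms of $B$, the bound of
\cite[Theorem~3]{deng} has leading term
$A^2W^2(B+\epsilon d^{1/p^*})^2\sqrt{md\log n/n}$. For $p\le2$, Theorem~\ref{thm:nn} is
stronger once $d$ exceeds $m$ by a polylogarithmic factor, and for $p=1$ it depends on $d$
only through $\sqrt{\log(2d)}$. We do not claim that its dependence on $m$ is optimal.

\section{Conclusion}

For linear models, the adversarial Rademacher complexity over $\HH$ equals, up to
absolute constants, the standard complexity plus $r\,\Rabs+r^2/\sqrt n$. As
in~\cite{deng}, the lower bounds concern this complexity measure and are not minimax
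bounds for adaptation algorithms. We have not decided whether $\Radv\ge\Rstd$ holds with
constant one at the endpoints $p=1$ and $p=\infty$. The sharp dependence on the width for
networks also remains open.

\appendix

\section{Useful Lemmas}

\subsection{Rademacher averages}

We identify a function with its vector of values on the sample, and use the following
standard facts~\cite{lt,mohri}.

\begin{itemize}
\item \emph{Algebra.} We have $\fR(\cG+\cG')=\fR(\cG)+\fR(\cG')$ and
$\fR(\lambda\cG)=|\lambda|\fR(\cG)$, and a single function has complexity zero. If
$0\in\cG$, the supremum defining $\fR(\cG)$ is nonnegative for every $\sigma$, and
$\frac1n\E\sup_g|\sum_i\sigma_ig(x_i)|\le2\fR(\cG)$.
\item \emph{Contraction.} Applying a $1$-Lipschitz function $\R\to\R$ to each coordinate
does not increase $\fR$. Since $\max\{u,v\}=\frac12(u+v)+\frac12|u-v|$, the class
$\{\max\{g,g'\}:g,g'\in\cG\}$ has complexity at most $2\fR(\cG)$.
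\item \emph{Khintchine--Kahane inequalities.} We have $\E|\sum_i\sigma_i|\ge\sqrt{n/2}$,
and $(\E|\ip\sigma t|^q)^{1/q}\le\sqrt q\,\|t\|_2$ for $q\ge1$. In any norm,
$(\E\|\sum_i\sigma_ix_i\|^2)^{1/2}\le C\,\E\|\sum_i\sigma_ix_i\|$.
\item \emph{Massart's lemma.} The expected maximum of $k$ Rademacher sums, each with
coefficient vector of Euclidean norm at most $s$, is at most $s\sqrt{2\log k}$.
\end{itemize}

\begin{theorem}[Vector contraction, Maurer~\cite{maurer}]\label{thm:maurer}
Let $I$ be countable. Let $\psi_i:I\to\R$ and $\Phi_i:I\to\ell_2$ satisfy
$|\psi_i(\alpha)-\psi_i(\alpha')|\le\|\Phi_i(\alpha)-\Phi_i(\alpha')\|_2$ for all $i\le n$
and $\alpha,\alpha'\in I$. Then, with independent uniform signs $\sigma_{ik}$,
\[
\E\sup_{\alpha}\sum_i\sigma_i\psi_i(\alpha)
\le\sqrt2\,\E\sup_{\alpha}\sum_{i,k}\sigma_{ik}\Phi_i(\alpha)_k .
\]
\end{theorem}

Countability is no restriction below, since the left side is determined by a countable
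dense subset of $\{(\psi_i(\alpha))_{i\le n}:\alpha\in I\}\subset\R^n$.

\begin{lemma}[Contraction for a series]\label{lem:series}
Let $g_\alpha$ and $u_{k,\alpha}$ be functions, where $k$ ranges over a countable set and
the $u_{k,\alpha}$ are uniformly bounded on the sample. Let $\beta_k\ge0$ satisfy
$\Sigma:=\sum_k\beta_k^{2/3}<\infty$. Suppose that $\fR(\{u_{k,\alpha}\}_\alpha)\le D$ for
every $k$, and that
\[
|g_\alpha(x_i)-g_{\alpha'}(x_i)|\le\sum_k\beta_k|u_{k,\alpha}(x_i)-u_{k,\alpha'}(x_i)|
\qquad\text{for all }i,\alpha,\alpha'.
\]
Then $\fR(\{g_\alpha\}_\alpha)\le\sqrt2\,\Sigma^{3/2}D$.
\end{lemma}

\begin{proof}
Write $\beta_k=\beta_k^{1/3}\beta_k^{2/3}$. By Cauchy--Schwarz, Theorem~\ref{thm:maurer}
applies with $\Phi_i(\alpha)_k=\Sigma^{1/2}\beta_k^{2/3}u_{k,\alpha}(x_i)$. Taking the
supremum separately for each $k$ gives the bound
$\sqrt2\,\Sigma^{1/2}\sum_k\beta_k^{2/3}D$.
\end{proof}

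\subsection{Planar convex sets}

\begin{lemma}[Coordinates for planar convex sets]\label{lem:planar}
Let $r>0$, and let $\beta_j:=3/|4j^2-1|$ for $j\in\mathbb Z$. To every nonempty compact
convex symmetric $K\subset[-r,r]^2$ one can assign numbers $\theta_j(K)\in[-1,1]$ so that
the Euclidean Hausdorff distance satisfies
\[
d_H(K,K')\le r\sum_{j\in\mathbb Z}\beta_j\,|\theta_j(K)-\theta_j(K')| .
\]
Moreover, $\sum_j\beta_j=6$ and $\sum_j\beta_j^{2/3}<\infty$.
\end{lemma}

\begin{proof}
Let $H_K(\varphi):=\max_{(s,t)\in K}(s\cos\varphi+t\sin\varphi)$ be the support function.
It is continuous and $\pi$-periodic, it takes values in $[0,\sqrt2r]$, and
$d_H(K,K')=\|H_K-H_{K'}\|_\infty$. For $0<\tau<\pi/2$, sublinearity of the support function
gives
\[
H_K(\varphi+\tau)+H_K(\varphi-\tau)-2\cos\tau\,H_K(\varphi)\ge0 .
\]
Every complex Fourier coefficient of a nonnegative function is bounded in modulus by the
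zeroth one. Hence
$|\cos k\tau-\cos\tau|\,|\widehat H_K(k)|\le(1-\cos\tau)\widehat H_K(0)$. Dividing by
$\tau^2/2$ and letting $\tau\to0$, we obtain
\[
|k^2-1|\,|\widehat H_K(k)|\le\widehat H_K(0)\le\sqrt2r .
\]
The odd coefficients vanish by $\pi$-periodicity. So the Fourier series converges
absolutely to $H_K$, and since $2\sqrt2\le3$ its real form is
\[
H_K(\varphi)=r\sum_{j\ge0}\beta_j\theta_j(K)\cos2j\varphi
+r\sum_{j<0}\beta_j\theta_j(K)\sin2j\varphi,\qquad|\theta_j(K)|\le1 .
\]
The bound on $d_H$ follows. Finally, $\sum_{j\ge1}(4j^2-1)^{-1}=1/2$ and
$\beta_j^{2/3}=O(|j|^{-4/3})$.
\end{proof}

\section{Proofs for Binary Classification}

\subsection{Proof of Lemma~\ref{lem:abs}}\label{app:abs}

Write $q=p^*$. Let $\xi_j\in\R^n$ be the columns of $X$, and let $\nu_j:=\|\xi_j\|_2$.
Zero columns play no role and are omitted.

\paragraph{Upper bounds.}
By contraction, $\Rabs\le\fR(\cH)=\frac Wn\E\|(\ip{\xi_j}\sigma)_j\|_q$. For $q<\infty$, the
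inequalities of Jensen and Khintchine bound this expectation by $\sqrt q\,\|\nu\|_q$. For
every $q$ it is also at most
$\|\nu\|_q\,\E\max_j|\ip{\xi_j}\sigma|/\nu_j\le\|\nu\|_q\sqrt{2\log(2d)}$.

If $q\ge2$, the triangle inequality in $\ell_{q/2}$ gives
$\|\nu\|_q^2\le\sum_i\|x_i\|_q^2\le nB^2$. If $q<2$, then
$\|\nu\|_q\le(\sum_{i,j}|x_{ij}|^q)^{1/q}\le n^{1/q}B$ and also
$\|\nu\|_q\le d^{1/q-1/2}\|X\|_F\le d^{1/q-1/2}\sqrt nB$. Since $1/q-1/2=1/2-1/p$, the last
inequality of the lemma follows.

\paragraph{Lower bound.}
Let $[t]_b$ denote the projection of $t\in\R$ onto $[-b,b]$. Choose $\alpha_j\ge0$ with
$\|\alpha\|_p\le W$ and $\sum_j\alpha_j\nu_j=W\|\nu\|_q$. Define $w(\sigma)\in\cW$ and
numbers $t_i(\sigma)$, $\mu_i$ by
\[
w(\sigma)_j:=\alpha_j\Big[\frac{\ip{\xi_j}\sigma}{4\nu_j}\Big]_1,\qquad
t_i(\sigma):=\ip{w(\sigma)}{x_i},\qquad
\mu_i:=\sum_j\frac{\alpha_jx_{ij}^2}{4\nu_j}.
\]
Note that $\sum_i\mu_i=W\|\nu\|_q/4$. Let $t_i^\pm$ be the values of $t_i(\sigma)$ when
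$\sigma_i$ is set to $\pm1$, and let $D_i:=(t_i^+-t_i^-)/2$.

The contribution of coordinate $j$ to $D_i$ lies in $[0,\alpha_jx_{ij}^2/(4\nu_j)]$. It
equals the right endpoint whenever $|\sum_{l\ne i}\sigma_lx_{lj}|\le3\nu_j$, which has
probability at least $8/9$ by Chebyshev's inequality. Therefore
\begin{equation}\label{eq:D}
0\le D_i\le\mu_i,\qquad\E(\mu_i-D_i)\le\mu_i/9 .
\end{equation}

Let $\sigma'$ be an independent copy of $\sigma$, and let $u_i:=t_i(\sigma')$. For every
$w\in\cW$,
\[
\Big|\Big\langle\frac{w(\sigma')+w}2,x_i\Big\rangle\Big|
-\Big|\Big\langle\frac{w(\sigma')-w}2,x_i\Big\rangle\Big|
=\operatorname{sign}(u_i)\,[\ip w{x_i}]_{|u_i|},
\]
where $\operatorname{sign}(0)=1$. The left side belongs to $|\cH|-|\cH|$. For fixed
$\sigma'$, the signs of the $u_i$ can be absorbed into $\sigma$. Taking $w=w(\sigma)$ in the
supremum and then averaging over $\sigma_i$ in the $i$-th term, we get
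\[
2n\Rabs\ge\E\sum_i\sigma_i[t_i(\sigma)]_{|u_i|}
=\frac12\sum_i\E\big([t_i^+]_{|u_i|}-[t_i^-]_{|u_i|}\big)
\ge\sum_i\E\big[D_i\one_{E_i}\big],
\]
where $E_i$ is the event $|u_i|\ge\bar t_i(\sigma):=\max\{|t_i^+|,|t_i^-|\}$.

By exchangeability, $\bar t_i(\sigma')\ge\bar t_i(\sigma)$ with probability at least $1/2$.
This event does not depend on $\sigma_i'$, and at least one value of $\sigma_i'$ gives
$|u_i|=\bar t_i(\sigma')$. So $\mathbb P(E_i)\ge1/4$, and \eqref{eq:D} yields
$\E[D_i\one_{E_i}]\ge(\frac14-\frac19)\mu_i$. Summing over $i$ gives
$n\Rabs\ge\frac5{288}W\|\nu\|_q\ge\frac1{58}W\|\nu\|_q$. \qed

\subsection{Proof of the upper bound of Theorem~\ref{thm:main}}\label{app:upper}

If $r=0$ the two classes coincide, so assume $r>0$. For a pair $\alpha=(w,w')\in\cW^2$, put
\[
z_\alpha(x):=(\ip wx,\ip{w'}x),\qquad
K_\alpha:=\{(\ip w\delta,\ip{w'}\delta):\delta\in\cU\}\subset[-r,r]^2 .
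\]
The set $K_\alpha$ is compact, convex and symmetric, and it does not depend on $x$. For
such a set $K$ and $z=(a,b)\in\R^2$, define
\[
\psi_K(z):=\min_{(s,t)\in K}(at+bs+st).
\]
Then $\tilde f_{w,w'}(x)=\ip wx\ip{w'}x+\psi_{K_\alpha}(z_\alpha(x))$. With
$\Psi:=\{\psi_{K_\alpha}\circ z_\alpha:\alpha\in\cW^2\}$, it follows that
\begin{equation}\label{eq:split}
\big|\Radv-\Rstd\big|\le\fR(\Psi).
\end{equation}

\paragraph{Dependence on $z$.}
Consider the linear forms $\lambda_1(z)=a$, $\lambda_2(z)=b$ and $\lambda_3(z)=(a+b)/2$.
Any two distinct ones satisfy $\|z\|_1\le2(|\lambda_k(z)|+|\lambda_l(z)|)$. For
$z,z'\in\R^2$ let
\[
e_k:=\big||\lambda_k(z)|-|\lambda_k(z')|\big|=\min\{|\lambda_k(z-z')|,|\lambda_k(z+z')|\}.
\]
Two of the three minima are attained with the same sign. Hence
$\min\{\|z-z'\|_1,\|z+z'\|_1\}\le2(e_1+e_2+e_3)$. The function $\psi_K$ is $r$-Lipschitz for
the $\ell_1$ norm, and it is even because $K=-K$. Thus
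\begin{equation}\label{eq:z}
|\psi_K(z)-\psi_K(z')|\le2r(e_1+e_2+e_3).
\end{equation}

\paragraph{Dependence on $K$.}
Let $\omega(z):=|a|+|b|+2r$. On $[-r,r]^2$, the map $(s,t)\mapsto at+bs+st$ is
$\omega(z)$-Lipschitz for the Euclidean norm. By Lemma~\ref{lem:planar},
\[
|\psi_K(z)-\psi_{K'}(z)|\le\omega(z)\,d_H(K,K')
\le r\sum_j\beta_j\,\omega(z)\,|\theta_j(K)-\theta_j(K')| .
\]
Since $|\theta_j(K')|\le1$ and $|\omega(z)-\omega(z')|\le e_1+e_2$,
\[
\omega(z)\,|\theta_j(K)-\theta_j(K')|
\le|\omega(z)\theta_j(K)-\omega(z')\theta_j(K')|+e_1+e_2 .
\]
Using $\sum_j\beta_j=6$, and \eqref{eq:z} for $K'$, we arrive at
\begin{equation}\label{eq:joint}
\frac1r\,|\psi_K(z)-\psi_{K'}(z')|\le8(e_1+e_2+e_3)
+\sum_j\beta_j\,|\omega(z)\theta_j(K)-\omega(z')\theta_j(K')| .
\end{equation}

\paragraph{Contraction.}
By \eqref{eq:joint}, Lemma~\ref{lem:series} applies to $\Psi/r$. The component functions
are $|\lambda_k\circ z_\alpha|$ for $k=1,2,3$, with weight $8$, and
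$\theta_j(K_\alpha)\,\omega\circ z_\alpha$ for $j\in\mathbb Z$, with weight $\beta_j$. The
resulting $\Sigma$ is an absolute constant.

The first three components belong to $|\cH|$, because $\cW$ is convex. For each $j$, the
number $\theta_j(K_\alpha)\in[-1,1]$ does not depend on the sample point, so
\[
\fR\big(\{\theta_j(K_\alpha)\,\omega\circ z_\alpha\}_\alpha\big)
\le\frac1n\E\sup_\alpha\Big|\sum_i\sigma_i\,\omega(z_\alpha(x_i))\Big|
\le4\Rabs+\frac{2r}{\sqrt n}.
\]
Therefore $\fR(\Psi)\le\sqrt2\,\Sigma^{3/2}\,r\,(4\Rabs+2r/\sqrt n)$. Together with
\eqref{eq:split}, this proves \eqref{eq:upper}. \qed

\subsection{Proof of the lower bound of Theorem~\ref{thm:main}}\label{app:lower}

Let $g_w(x):=\max_{\delta\in\cU}\ip w{x+\delta}^2=(|\ip wx|+N(w))^2$ and
$P:=\fR(\{g_w:w\in\cW\})$. For $\cV\subset\cW$ and $k=1,2$, write
$\fR_k(\cV):=\fR(\{|\ip w\cdot|^k:w\in\cV\})$. In particular $\fR_1(\cW)=\Rabs$.

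\begin{lemma}\label{lem:three}
We have $\fR_2(\cW)\le81P$, $\ r\,\fR_1(\cW)\le27P$ and $r^2/\sqrt n\le26P$.
\end{lemma}

\begin{proof}
If $r=0$, then $P=\fR_2(\cW)\ge0$ and there is nothing to prove. Otherwise let
$\rho:=r/3$, and fix $w_0\in\cW$ with $N(w_0)=r$.

\emph{One level set.} Let $\cV:=\{w\in\cW:N(w)=\rho\}\cup\{0\}$, which contains $w_0/3$.
The functions
\[
y\mapsto(\sqrt y-\rho)_+^2,\qquad y\mapsto2\rho(\sqrt y-\rho)_+,\qquad
y\mapsto\min\{y,\rho^2\}
\]
are $1$-Lipschitz on $[0,\infty)$. For $w\in\cV$ they send $g_w(x)$ to $\ip wx^2$,
$2\rho|\ip wx|$ and $N(w)^2$, respectively. By contraction,
\[
\fR_2(\cV)\le P,\qquad2\rho\,\fR_1(\cV)\le P,\qquad
\frac{\rho^2}{2\sqrt{2n}}\le\frac{\rho^2}n\E\Big(\sum_i\sigma_i\Big)_+\le P .
\]
The last inequality gives $r^2/\sqrt n\le18\sqrt2P\le26P$.

\emph{Above the level set.} Every element of $\cV':=\{w\in\cW:N(w)\ge\rho\}$ has the form
$\lambda v$ with $v\in\cV$ and $1\le\lambda\le3$. Since $0\in\cV$, the suprema over $\cV$
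are nonnegative. Hence
\[
\fR_2(\cV')\le9\fR_2(\cV)\le9P,\qquad\fR_1(\cV')\le3\fR_1(\cV)\le\frac{9P}{2r}.
\]

\emph{The whole class.} For $w\in\cW$, the points $w_\pm:=(2w_0\pm w)/3$ lie in $\cW$ and
satisfy $N(w_\pm)\ge(2r-r)/3$. So $w_\pm\in\cV'$. Moreover,
\begin{align*}
\ip wx^2&=\tfrac92\big(\ip{w_+}x^2+\ip{w_-}x^2\big)-4\ip{w_0}x^2,\\
|\ip wx|&=3\max\{|\ip{w_+}x|,|\ip{w_-}x|\}-2|\ip{w_0}x| .
\end{align*}
The subtracted terms do not depend on $w$. Therefore $\fR_2(\cW)\le9\fR_2(\cV')\le81P$ and
$\fR_1(\cW)\le6\fR_1(\cV')\le27P/r$.
\end{proof}

Since $\tilde f_{w,-w}=-g_w$, we have $\Radv\ge P$. The identity
$ab=(\frac{a+b}2)^2-(\frac{a-b}2)^2$ gives $\Rstd\le2\fR_2(\cW)$. By Lemma~\ref{lem:three},
\[
\Rstd+r\,\Rabs+\frac{r^2}{\sqrt n}\le(162+27+26)P\le215\,\Radv .
\]
This is \eqref{eq:lower}. \qed

\subsection{Proof of Proposition~\ref{prop:l1}}\label{app:l1}

The upper bound follows from \eqref{eq:upper}, Lemma~\ref{lem:abs} and the trivial estimate
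$\Rabs\le WB$. For the lower bound, rescale so that $W=B=1$, and let
$k:=\min\{n,\lfloor\log_2d\rfloor\}\ge2$.

\paragraph{The sample.}
Split $\{1,\dots,n\}$ into groups $I_1,\dots,I_k$, each of size at least $n/(2k)$. Label
$2^k$ of the coordinates by the subsets $J\subset[k]:=\{1,\dots,k\}$, with basis vectors
$e_J$. For $i\in I_l$, let coordinate $J$ of $x_i$ be $1$ if $l\in J$ and $0$ otherwise.
All unlabelled coordinates are zero. Put
\[
S_l:=\sum_{i\in I_l}\sigma_i,\quad S^\pm:=\sum_{l}\max\{\pm S_l,0\},\quad
U:=\max\{S^+,S^-\},\quad V:=\min\{S^+,S^-\}.
\]
A bilinear form on two $\ell_1$ balls is maximized at a pair of vertices, and the product
of coordinates $J$ and $J'$ is coordinate $J\cap J'$. Hence $n\Rstd=\E U$.

\paragraph{The adversarial supremum.}
Let $Z(\sigma):=\sup_{w,w'}\sum_i\sigma_i\tilde f_{w,w'}(x_i)\ge0$. We claim that
\begin{equation}\label{eq:pair}
Z(\sigma)+Z(-\sigma)\ge2U+\epsilon V+\epsilon^2(U-V).
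\end{equation}
Both sides are even in $\sigma$, so we may assume $S^+=U$. Let $J:=\{l:S_l>0\}$.

For $(w,w')=(e_J,-e_J)$, the function $\tilde f_{w,w'}$ equals $-(1+\epsilon)^2$ on the
groups in $J$ and $-\epsilon^2$ on the others. So
$Z(-\sigma)\ge(1+\epsilon)^2U-\epsilon^2V$, which already gives \eqref{eq:pair} when
$\epsilon\ge1$.

When $\epsilon<1$, take also $(w,w')=(e_J,e_{[k]})$. Then $\tilde f_{w,w'}$ equals
$(1-\epsilon)^2$ on the groups in $J$ and $-\epsilon(1+\epsilon)$ on the others. So
$Z(\sigma)\ge(1-\epsilon)^2U+\epsilon(1+\epsilon)V$. The two estimates add up to
$2U+2\epsilon^2U+\epsilon V$, and \eqref{eq:pair} follows.

\paragraph{Expectations.}
We have $\E(U-V)=\E|\sum_i\sigma_i|\ge\sqrt{n/2}$. Next let $t:=\sqrt{n/(4k)}$. Since
$\E S_l^4\le3(\E S_l^2)^2$, the Paley--Zygmund inequality and symmetry give
$\mathbb P(S_l\ge t)=\mathbb P(S_l\le-t)\ge1/24$. Every $l\le k/2$ with $S_{2l-1}\ge t$ and
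$S_{2l}\le-t$ contributes at least $t$ to both $S^+$ and $S^-$. Thus
$\E V\ge\lfloor k/2\rfloor\,t/24^2\ge c\sqrt{nk}$. Averaging \eqref{eq:pair} gives
\[
\Radv-\Rstd\ge c\,\frac{\epsilon\sqrt k+\epsilon^2}{\sqrt n},
\]
as required. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

In this proof the implied constants may depend on $p$. Fix $u\in\R^2$ with $\|u\|_p=1$ and
$u_1>u_2>0$, and let $v:=(u_1^{p-1},u_2^{p-1})$. Then $\|v\|_{p^*}=\ip vu=1$, and $u$ is the
only maximizer of $\ip v\cdot$ on $\cW$. Near $u$, the boundary of $\cW$ is smooth and has
positive curvature. So it has a smooth regular parametrization $\gamma$ with
\[
\gamma(0)=u,\qquad\ip v{\gamma(\theta)}=1-\theta^2/2+O(|\theta|^3).
\]
For $z\in\R^2$ put $\alpha(z):=\ip zu$ and $\beta(z):=\ip z{\gamma'(0)}$. These two linear
forms are independent.

Let $\one:=(1,1)$. We have $\alpha(\one)>0$. Also $\beta(\one)\ne0$, because $\gamma'(0)$ is
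orthogonal to $v$ and $v$ is not parallel to $\one$. Define $y\in\R^2$ by
$\alpha(y)=2\alpha(\one)$ and $\beta(y)=-2\beta(\one)$. With
$\kappa:=\alpha(\one)^2\beta(\one)^2>0$,
\begin{equation}\label{eq:169}
\alpha(y)^2\beta(y)^2=16\kappa,\qquad\alpha(y\pm\one)^2\beta(y\pm\one)^2=9\kappa .
\end{equation}

\paragraph{A second-order expansion.}
For fixed $z$ let
\[
G_z(s):=\max_{w,w'\in\cW}\big[\ip vw\ip v{w'}+s\ip zw\ip z{w'}\big].
\]
We claim that, for all $s\in\R$,
\begin{equation}\label{eq:G}
G_z(s)=1+s\,\alpha(z)^2+s^2\alpha(z)^2\beta(z)^2+O(|s|^3).
\end{equation}
Since $G_z$ is Lipschitz, it suffices to consider small $|s|$. By compactness, the
maximizers are then close to $\pm(u,u)$, and we may take the plus sign. By homogeneity they
lie on the boundary, say $w=\gamma(\theta)$ and $w'=\gamma(\theta')$. With
$\eta^2:=\theta^2+\theta'^2$, the objective is
\[
1+s\,\alpha(z)^2-\eta^2/2+s\,\alpha(z)\beta(z)(\theta+\theta')+O(\eta^3+|s|\eta^2).
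\]
Comparison with $\eta=0$ shows that a maximizer has $\eta=O(|s|)$. The explicit part is
maximized at $\theta=\theta'=s\,\alpha(z)\beta(z)$, which gives \eqref{eq:G}.

\paragraph{The adversarial counterpart.}
Let
\[
\tilde G_\pm(s):=\max_{w,w'\in\cW}\big[\pm\ip vw\ip v{w'}+s\,\tilde f_{w,w'}(y)\big].
\]
If $w$ is close to $u$, its coordinates are positive, and for all $\delta\in\cU$
\[
0<\ip w{y-\one}\le\ip w{y+\delta}\le\ip w{y+\one}.
\]
So for $w,w'$ close to $u$,
\[
\tilde f_{w,w'}(y)=\ip w{y-\one}\ip{w'}{y-\one},\qquad
\tilde f_{w,-w'}(y)=-\ip w{y+\one}\ip{w'}{y+\one}.
\]
For small $|s|$, the maximizers for $\tilde G_\pm(s)$ are close to $(u,\pm u)$, up to a
joint change of sign that leaves the objective unchanged. Hence
$\tilde G_+(s)=G_{y-\one}(s)$ and $\tilde G_-(s)=G_{y+\one}(-s)$ for small $|s|$. Since
$\tilde G_\pm$ is Lipschitz, \eqref{eq:169} and \eqref{eq:G} give, for all $s\in\R$,
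\begin{equation}\label{eq:Gt}
\tilde G_\pm(s)=1\pm s\,\alpha(y\mp\one)^2+9\kappa s^2+O(|s|^3).
\end{equation}

\paragraph{The sample.}
For $0<\tau<1$ and $n\ge2$, let $M:=(\sqrt{n-1}/\tau)^{1/2}$, and take
\[
x_1:=Mv,\qquad x_2=\dots=x_n:=y .
\]
The variable $s:=M^{-2}\sum_{i\ge2}\sigma_i$ is independent of $\sigma_1$, with $\E s=0$,
$\E s^2=\tau^2$ and $\E|s|^3=O(\tau^3)$. Also
$|\tilde f_{w,w'}(x_1)-M^2\ip vw\ip v{w'}|\le2rM+r^2$, where $r\le2$. By \eqref{eq:G} and
\eqref{eq:Gt},
\begin{align*}
\frac n{M^2}\,\Rstd&=\E\,G_y(\sigma_1s)=1+16\kappa\tau^2+O(\tau^3),\\
\frac n{M^2}\,\Radv&=\E\,\tilde G_{\sigma_1}(s)+O(1/M)=1+9\kappa\tau^2+O(\tau^3+1/M).
\end{align*}
Fix $\tau$ small enough, depending only on $p$. For all large $n$, the difference
$\Rstd-\Radv$ is then at least $\kappa\tau^2M^2/n$, which is of order $n^{-1/2}$. On the
other hand, $\Rstd$, $r^2/\sqrt n$ and $r\,\Rabs\le2(M+\sqrt n\|y\|_{p^*})/n$ are all
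$O(n^{-1/2})$. The proposition follows. \qed

\section{Proof for Linear Regression}\label{app:reg}

We use the notation of Appendix~\ref{app:lower}. As $w,w'$ range over $\cW$, the point
$(w-w')/2$ ranges over $\cW$. So $\fR(\ell\circ\HH)=4\fR_2(\cW)$ and
$\fR(\tilde\ell\circ\HH)=4P$. For every $w\in\cW$ we have $0\le N(w)\le r$, and therefore
\[
\sum_i\sigma_ig_w(x_i)\le\sum_i\sigma_i\ip w{x_i}^2
+2r\sup_{v\in\cW}\sum_i\sigma_i|\ip v{x_i}|+r^2\Big(\sum_i\sigma_i\Big)_+ .
\]
Thus $P\le\fR_2(\cW)+2r\,\Rabs+r^2/(2\sqrt n)$, which is the first inequality of
Theorem~\ref{thm:reg}. By Lemma~\ref{lem:three},
\[
4\fR_2(\cW)+8r\,\Rabs+\frac{2r^2}{\sqrt n}\le(324+216+52)P=148\cdot4P,
\]
which is the second. \qed

\section{Proof of the Neural Network Bound}\label{app:nn}

By scaling we take $A=1$. Let $r:=\epsilon Wd^{1/p^*}$ and $R:=WB+r$. We may assume $r>0$,
since the case $r=0$ follows by continuity.

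\paragraph{Reduction to dimension $4m$.}
For $z\in\R^{2m}$ let $\chi(z):=\sum_{l\le m}(z_l)_+-\sum_{l>m}(z_l)_+$, and let
$F(z,z'):=\chi(z)\chi(z')$. Absorb each $|a_l|$ into $w_l$, sort the neurons by the sign of
$a_l$, and pad with zero rows. The product of two networks then has the form $F(Vx)$, where
the rows $v_l$ of $V\in\R^{4m\times d}$ satisfy $\sum_l\|v_l\|_p\le2W$. The corresponding
adversarial function is $g_{V,V\cU}$, where
\[
g_{V,K}(x):=\min_{k\in K}F(Vx+k).
\]
Let $\mathcal K$ be the family of all the sets $V\cU$. We have $\|Vx_i\|_1\le2WB$ and
$\epsilon\sum_{l,j}|V_{lj}|\le2r$. In particular, every $K\in\mathcal K$ contains $0$ and
lies in the $\ell_1$ ball of radius $2r$. On the $\ell_1$ ball of radius $2R$, the function
$F$ is $2R$-Lipschitz for the $\ell_1$ norm. Hence, for $K,K'\in\mathcal K$,
\begin{equation}\label{eq:nnlip}
|g_{V,K}(x_i)-g_{V',K'}(x_i)|\le2R\big(2\sqrt m\,\|Vx_i-V'x_i\|_2+d_1(K,K')\big).
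\end{equation}
Here $d_1$ is the Hausdorff distance for the $\ell_1$ norm. In terms of the support
functions $H_K(u):=\max_{k\in K}\ip ku$, it equals
$\sup_{\|u\|_\infty\le1}|H_K(u)-H_{K'}(u)|$.

\paragraph{Covering $\mathcal K$.}
Let $K=V\cU$, and let $V^j$ be the columns of $V$. Let the random vector $\zeta$ equal
$V^j/\|V^j\|_1$ with probability $\epsilon\|V^j\|_1/(2r)$, and $0$ with the remaining
probability. Then $H_K(u)=\epsilon\sum_j|\ip{V^j}u|=2r\,\E|\ip\zeta u|$. For independent
copies $\zeta_1,\dots,\zeta_T$, symmetrization and contraction give
\[
\E\sup_{\|u\|_\infty\le1}\Big|\frac1T\sum_{t=1}^T|\ip{\zeta_t}u|-\E|\ip\zeta u|\Big|
\le\frac4T\,\E\Big\|\sum_{t=1}^T\sigma_t\zeta_t\Big\|_1\le8\sqrt{m/T}.
\]
For an integer $j\ge1$ take $T=64m4^j$, and fix a realization for which the supremum is at
most $2^{-j}$. Round each $\zeta_t$ to a fixed $2^{-j}$-net of the unit $\ell_1$ ball of
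$\R^{4m}$ with at most $(3\cdot2^j)^{4m}$ points. This shows that, on the cube
$\|u\|_\infty\le1$, every $H_K$ is within $4r2^{-j}$ of one of at most $(3\cdot2^j)^{4mT}$
fixed functions. So $\mathcal K$ has a partition $\cP_j$ whose cells have $d_1$-diameter at
most $8r2^{-j}$, with
\begin{equation}\label{eq:entropy}
\log|\cP_j|\le Cm^24^jj .
\end{equation}
The diameter bound also holds for $\cP_0:=\{\mathcal K\}$.

\paragraph{Contraction.}
Let $J:=\lceil\log_2(2n)\rceil$. In $g_{V,K}$, replace $K$ by a fixed representative of its
cell in $\cP_J$. By \eqref{eq:nnlip}, this changes the complexity by at most $8Rr/n$.

For a representative $K$, let $\Theta(K)$ be the vector with one coordinate
$16r2^{-j}\one\{K\in Q\}$ for each $1\le j\le J$ and each cell $Q\in\cP_j$. Let $K\ne K'$ be
representatives, and let $j\ge1$ be the first level at which they lie in different cells.
They share a cell of $\cP_{j-1}$, so
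\[
d_1(K,K')\le16r2^{-j}\le\|\Theta(K)-\Theta(K')\|_2 .
\]
By \eqref{eq:nnlip}, Theorem~\ref{thm:maurer} applies with
$\Phi_i(V,K)=2\sqrt2R\,(2\sqrt m\,Vx_i,\Theta(K))$. Put
$Z_l:=\|\sum_i\sigma_{il}x_i\|_{p^*}$. H\"older's inequality for the first block of
coordinates, and Massart's lemma for each level of the second, give
\[
\fR(\tilde f\circ\cH_m\Delta\cH_m)\le\frac{8Rr}n+\frac{4R}n
\Big(4W\sqrt m\;\E\max_{l\le4m}Z_l+16r\sum_{j=1}^J2^{-j}\sqrt{2n\log|\cP_j|}\Big).
\]
By Kahane's inequality and Lemma~\ref{lem:abs},
\[
\E\max_{l\le4m}Z_l\le(4m\,\E Z_1^2)^{1/2}\le C\sqrt m\,\E Z_1\le C\sqrt{mn}\,\Lambda B .
\]
By \eqref{eq:entropy}, the sum over $j$ is at most $Cm\sqrt n\,J^{3/2}$. Altogether,
\[
\fR(\tilde f\circ\cH_m\Delta\cH_m)\le\frac{CRm}{\sqrt n}
\big(\Lambda WB+r\log^{3/2}(2n)\big),
\]
which is Theorem~\ref{thm:nn}. \qed

\end{document}
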